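# How Close Can Reweighted Approval Voting Come to Extended Justified Representation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted Approval Voting and its relatives fill a committee one seat at a time: they weight the ballots and elect a candidate with the highest weighted approval score. Aziz et al. showed that no fixed weight vector makes this procedure satisfy extended justified representation (EJR). We ask what is possible when the weights may be any function of the supporter sets of the earlier winners. We give such a rule, with weights 0 and 1, that satisfies justified representation and misses EJR by at most one representative, even for the Droop quota. For that quota some loss is unavoidable: no reweighting rule satisfies Droop-EJR for any committee size $k\ge4$. For the Hare quota we count the additional seats needed for exact EJR. Rules that keep weights in $[0,1]$ and reweight only the supporters of the latest winner need at least $k/18-9$ additional seats. For rules that can only retire ballots permanently, $(1+o(1))\ln k$ are necessary and sufficient. We also refute a conjecture of Aziz et al. on tie-breaking in their quota-based greedy rule. Whether unrestricted weights can give exact EJR for the Hare quota without additional seats remains open.

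## 1 Introduction

Many methods for electing a committee from approval ballots follow one pattern. The ballots are counted and the leading candidate takes a seat. Some ballots then lose weight, and the count is repeated. Reweighted Approval Voting (RAV) works this way, as do greedy coverage and the method of Eneström and Phragmén. Each step is an ordinary approval count, and the weights can be checked without looking at any approval of an unelected candidate.

Aziz et al. (2017) introduced justified representation (JR) and extended justified representation (EJR), and tested several rules of this kind. With a fixed weight vector, RAV fails JR unless its second weight is zero, and in that case it fails EJR. Very small weights that depend on the number of voters restore JR, but not EJR. Their quota-based rule $\mathit{GAV}^T$ also fails EJR, although they conjectured that its ties can always be broken so as to provide it. Efficient EJR rules have since been found, but they do not have this form (see Section 6).

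In this paper we ask whether the failures are due to the particular weights or to reweighting itself. We allow the weights to depend in any way on the number of voters, the committee size, and who approved each earlier winner.

Reweighting turns out to come within one representative of EJR. We describe a rule that sets a ballot aside once its number of representatives reaches a cap, and lowers the cap as the winning scores fall. It satisfies JR, and in every cohesive group that deserves $\ell$ representatives some voter gets at least $\ell-1$. This holds even for the more demanding Droop quota. For that quota we show that no reweighting rule satisfies EJR exactly when $k\ge 4$.

For the original Hare quota, we measure the shortfall by the number of seats that must be added to obtain exact EJR. A version of our rule needs at most $\ln k$. This is asymptotically optimal among rules that only retire ballots. In contrast, the classical rules, which change only the weights of the latest winner's supporters, need linearly many. For unrestricted weights and the Hare quota we prove only the upper bound. Finally, we refute the conjecture on $\mathit{GAV}^T$ with nine voters.

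## 2 Preliminaries

There is a set $N$ of $n$ voters, a set of candidates, and a target size $k$. Voter $i$ approves a set $A_i$ of candidates. The voters who approve a candidate are its *supporters*, and the elected members of $A_i$ are the *representatives* of $i$. We write $H_r=1+\frac12+\dots+\frac1r$.

### 2.1 Representation Axioms

For $1\le\ell\le k$, a group of voters is *$\ell$-cohesive* if it has at least $\ell n/k$ members and they have at least $\ell$ approved candidates in common. A set of winners provides *$\ell$-JR* if every $\ell$-cohesive group contains a voter with at least $\ell$ representatives. JR is $1$-JR, and EJR is $\ell$-JR for all $\ell$. The *Droop* versions of these notions apply to groups with more than $\ell n/(k+1)$ members (see Casey and Elkind, 2025).

We sometimes let a rule fill $K\ge k$ seats, or elect everyone if there are fewer than $K$ candidates. Cohesiveness is then still defined by $k$, and we call $K-k$ the number of *additional seats*. Unless stated otherwise, $K=k$.

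### 2.2 Reweighting Rules

**Definition 1.** A *reweighting rule* proceeds in rounds $t=1,\dots,K$. In round $t$ it chooses weights $p_t\in\mathbb R_{\ge0}^N$ as a function of $n$, $k$, $K$ and the sequence of supporter sets of the first $t-1$ winners. It then elects an unelected candidate whose supporter set $S$ maximizes $p_t(S)=\sum_{i\in S}p_t(i)$. Ties are broken by a fixed order of the candidates.

The function need not be symmetric or efficiently computable. Two subclasses are of particular interest.

**Local rules.** All weights start at 1 and stay in $[0,1]$. A voter's weight changes only after a round whose winner she approves.

**Retiring rules.** All weights are 0 or 1, and a weight that is 0 stays 0.

The rule $\mathbf w$-RAV gives weight $w_{j+1}$ to a voter with $j$ representatives. It is local whenever $w_1=1$ and all $w_j\le1$, even if $\mathbf w$ depends on $n$ and $k$. The greedy rule GAV, which has $\mathbf w=(1,0,0,\dots)$, is both local and retiring. The rule $\mathit{GAV}^T$ retires $\lceil n/k\rceil$ of the remaining supporters of each winner, or all of them if there are fewer. It belongs to both classes if the choice of these supporters depends only on the information in Definition 1.

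### 2.3 Profiles as Lists

We describe a profile by listing the supporter sets $S_1,S_2,\dots$ of its candidates in tie-breaking order. Fix a rule, and let $p_j$ be the weights it computes from $S_1,\dots,S_{j-1}$. For $t\le K$, we call $S_1,\dots,S_t$ an *opening* of the list if $p_j(S_j)\ge p_j(S)$ for every $j\le t$ and every set $S$ listed after $S_j$. The rule elects the sets of an opening in its first $t$ rounds.

**Lemma 1.** *Suppose that a reweighting rule leaves a set $S$ unelected, and that every member of $S$ has fewer than $\ell\le k$ representatives. If $|S|\ge\ell n/k$, the rule fails EJR. If $|S|>\ell n/(k+1)$, it fails Droop-EJR.*

*Proof.* Append $\ell-1$ copies of $S$ to the list. No copy can be elected before $S$, so the run does not change. The members of $S$ now have $\ell$ candidates in common. ∎

## 3 Representation by Reweighting

Our rule has two parameters: a quota $q>0$, and an integer $r\ge1$ up to which it aims at exact representation. Set
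$$\tau_\ell=\begin{cases}\ell&\text{if }\ell\le r,\\ \ell+1&\text{if }\ell>r.\end{cases}$$

**Descending-Cap Approval Voting, $\mathrm{DAV}(q,r)$.** The rule maintains a cap $L$, initially $k$. In each round, voters with fewer than $L$ representatives have weight 1 and all others have weight 0. If the winner's score is $sq$, the cap becomes the largest $M\le L$ with $\tau_M\le s$, or 1 if there is no such $M$.

This is a retiring rule. It can be viewed as the Greedy Justified Candidate Rule of Brill and Peters (2023) with one handicap. Their rule checks whether any candidate has enough support at the current level, and otherwise moves down without electing anyone. A reweighting rule learns that the cap is too high only by electing a candidate with too little support. The next theorem bounds the cost of such rounds.

**Theorem 1.** *Suppose that $n/q+H_r<K+2$. After $K$ rounds of $\mathrm{DAV}(q,r)$, for every $\ell\in\{1,\dots,k\}$, every unelected candidate has fewer than $\tau_\ell q$ supporters with fewer than $\ell$ representatives. This holds however ties are broken.*

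*Proof.* Suppose that the conclusion fails for some $\ell$ and some candidate $c$. While the cap is at least $\ell$, the score of $c$ is at least $\tau_\ell q$. Hence the cap never falls below $\ell$, and in each round the winning score $sq$ and the new cap $M$ satisfy $s\ge\tau_M$.

Let $u_i$ be the current number of representatives of voter $i$. An *exemption* for $(u,L)$ is a vector $x\in[0,1]^N$ such that $x_i=0$ whenever $u_i\ge L$, and $\sum_i x_i\le(\tau_L-L)q$. Define
$$F(u,L)=\min_x\ \frac1q\sum_{i\in N}(1-x_i)\frac{\min(u_i,L)}{L},$$
where the minimum is over exemptions. Thus a voter is charged $1/L$ per representative up to the cap, but if $L>r$, one quota of voters below the cap is not charged. These uncharged amounts form a reserve that pays for weakly supported winners. Initially $F=0$.

Consider a round that leads from $(u,L)$ to $(u',M)$.

Suppose first that $L\le r$. Then all exemptions are zero, and
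$$F(u',M)\ge F(u',L)=F(u,L)+\frac sL\ge F(u,L)+\frac ML\ge F(u,L)+1-\sum_{j=M+1}^L\frac1j .\tag{1}$$

Now suppose that $L>r$. We claim that
$$F(u',M)\ge F(u,L)+1.\tag{2}$$
Let $x'$ be an optimal exemption for $(u',M)$. Let $U$ be the set of supporters of the winner with $M\le u_i<L$, and put $h=|U|/q$ and $\theta=\min(1,h/M)$. Note that $x'$ vanishes on $U$. Define
$$x_i=\theta/h\quad(i\in U),\qquad x_i=(1-\theta)x'_i\quad(i\notin U).$$
This is an exemption for $(u,L)$, since its entries lie in $[0,1]$ and sum to at most $\theta q+(1-\theta)q$. It therefore suffices to compare the sum for $(u',M,x')$ with the sum for $(u,L,x)$.

For $i\in U$, the new term is 1 and the old term is at most $(1-\theta/h)(L-1)/L$. After division by $q$, these voters contribute an increase of at least
$$\frac hL+\theta\,\frac{L-1}{L}.$$

For $i\notin U$, the new term minus the old term is
$$(1-x'_i)\left(\frac{\min(u'_i,M)}M-\frac{\min(u_i,L)}L\right)-\theta x'_i\,\frac{\min(u_i,L)}L .$$
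The large bracket is nonnegative, and it is at least $1/M$ for the $(s-h)q$ supporters with $u_i<M$. Also, $\sum_i x'_i\le(\tau_M-M)q\le q$, and $x'_i>0$ implies $u_i\le M-1$. As $s\ge\tau_M$, these voters contribute at least
$$\frac{\max(0,M-h)}{M}-\theta\,\frac{M-1}L=1-\theta-\theta\,\frac{M-1}{L}.$$

The two contributions add up to at least $1+(h-\theta M)/L\ge1$, which proves (2).

Since the cap never rises, (1) and (2) give $F\ge K-(H_r-1)$ at the end. On the other hand, the final cap is at least $\ell$, and at least $\ell q$ voters have fewer than $\ell$ representatives. Therefore
$$F\le\frac1q\sum_i\frac{\min(u_i,\ell)}{\ell}\le\frac nq-1 .$$
Hence $K+2\le n/q+H_r$, a contradiction. ∎

Three choices of the parameters give our positive results.

**Corollary 1.** *For all $n$ and $k$, each of the following is achieved by a polynomial-time retiring rule.*

1. *With $k$ seats, every Droop $\ell$-cohesive group contains a voter with at least $\max(1,\ell-1)$ representatives.*
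2. *With $k$ seats, $\ell$-JR holds for $\ell\le3$, and for $\ell\ge4$ every $\ell$-cohesive group contains a voter with at least $\ell-1$ representatives.*
3. *With $\lfloor H_k\rfloor-1\le\ln k$ additional seats, EJR holds.*

*Proof.* For part 1, take $r=1$ and $q=(n+1/k)/(k+1)$. A Droop $\ell$-cohesive group has at least $(\ell n+1)/(k+1)\ge\ell q$ members. For parts 2 and 3, take $q=n/k$, with $r=3$ and $r=k$ respectively. In each case $n/q+H_r<K+2$.

Consider a group with at least $\ell q$ members and $\ell$ common candidates. Put $j=\ell$ if $\ell\le r$, and $j=\ell-1$ otherwise, so that $\tau_j\le\ell$. If all members had fewer than $j$ representatives, one of their common candidates would be unelected, contrary to Theorem 1. ∎

The proof uses only one unelected common candidate, so part 3 gives the stronger axiom EJR+ of Brill and Peters (2023).

## 4 Extended Justified Representation under Reweighting Rules

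We now turn to lower bounds. In each proof we build the list in response to the weights that the rule chooses.

### 4.1 Arbitrary Weights

The loss of one representative in Corollary 1(1) cannot be removed by any choice of weights.

**Theorem 2.** *For every $k\ge4$, every reweighting rule fails Droop-EJR. A violation with $\ell\le2$ occurs on a profile with $n=200k+199$ voters.*

*Proof.* We will construct a list of $k+1$ sets in which every set after the opening is of one of two types:

- a *block*: 200 voters who belong to no other set;
- a *double block*: 400 voters, each of whom belongs to exactly one other set.

One of these sets remains unelected. Since $200>n/(k+1)$, Lemma 1 then proves the theorem.

We use the following fact. Any weighted set of $2c+1$ voters contains two disjoint $c$-element subsets, each with at most half of the total weight. Indeed, sort the voters by decreasing weight, discard the first, and deal out the rest alternately. Each voter dealt is no heavier than her predecessor, who is not in her subset. We call these subsets *halves*.

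Let $S_1$ consist of the 418 heaviest voters under $p_1$. No set in the list will be larger, so the opening condition holds in round 1. The weights $p_2$ are now determined.

*Case 1: under $p_2$, some set of 375 voters is heavier than $S_1$.*

Let $S_2$ consist of the 379 heaviest voters under $p_2$, and let $\theta$ be the least weight among them. Then $p_2(S_1)+4\theta\le p_2(S_2)$.

Put $I=S_1\cap S_2$. The symmetric difference of $S_1$ and $S_2$ has $797-2|I|$ members; let $D_1,D_2$ be its halves. Choose a set $G$ of $|I|+2$ voters outside $S_1\cup S_2$, so that $p_2(G)\le p_2(I)+2\theta$. The sets $T_i=D_i\cup G$, $i=1,2$, are double blocks, and
$$p_2(T_i)\le\frac{p_2(S_1)+p_2(S_2)-2p_2(I)}2+p_2(I)+2\theta\le p_2(S_2).$$
The four sets cover 799 voters. Split the other voters into $k-3$ blocks, none of which is heavier than $S_2$. Then $S_1,S_2$ is an opening of a list of $k+1$ sets.

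*Case 2: under $p_2$, no set of 375 voters is heavier than $S_1$.*

Let $F_j$ consist of the $j$ heaviest voters outside $S_1$ under $p_2$. Let $X$ consist of the 181 lightest members of $S_1$, put $Y=F_{181}$, and set
$$S_2=(S_1\setminus X)\cup Y .$$
We claim that under $p_2$ the set $S_2$ is at least as heavy as:

(a) $X\cup Y$;

(b) any set of at most 359 voters outside $S_1$;

(c) any set made up of 90 members of $X$ and 310 voters outside $S_1$.

Part (a) is immediate. For the others, let $\alpha=p_2(S_1)/418$ and $181<j\le375$. Compare $S_1$ with the union of $F_j$ and the $375-j$ heaviest members of $S_1$. This shows that $F_j$ is no heavier than the $j+43$ lightest members of $S_1$, so $p_2(F_j)\le(j+43)\alpha$. Consequently
$$p_2(F_j\setminus Y)\le\frac{(j-181)(j+43)}{j}\,\alpha .$$
For $j=359$ this is at most $237\alpha\le p_2(S_1\setminus X)$, which gives (b). For $j=310$ it is at most $147\alpha$, and hence at most the weight of the 147 heaviest members of $S_1$. The other 90 members of $S_1\setminus X$ weigh at least as much as any 90 members of $X$. This gives (c).

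Every later set will be of the form (a), (b) or (c). The sets $S_1$ and $S_2$ cover 599 voters; call the remaining voters *new*. We distinguish two subcases according to $p_3$.

Suppose that under $p_3$ no 200 new voters are heavier than $X\cup Y$. Set $S_3=X\cup Y$, and split the new voters into $k-2$ blocks. Then $S_1,S_2,S_3$ is an opening of a list of $k+1$ sets.

Otherwise, let $S_3$ consist of the 359 heaviest new voters under $p_3$, and let $G$ consist of 41 other new voters. The 200 heaviest members of $S_3$ outweigh $X\cup Y$, and the next 82 weigh at least $2p_3(G)$. Thus
$$p_3(X\cup Y)+2p_3(G)\le p_3(S_3).$$
For $i=1,2$, let $T_i$ be the union of $G$ and the $i$-th halves of $X$, $Y$ and $S_3$ under $p_3$. It has $41+90+90+179=400$ members, is of the form (c), and is a double block. Moreover,
$$p_3(T_i)\le\tfrac12p_3(X\cup Y)+\tfrac12p_3(S_3)+p_3(G)\le p_3(S_3).$$
The five sets cover 999 voters. Split the others into $k-4$ blocks. Again $S_1,S_2,S_3$ is an opening of a list of $k+1$ sets. ∎

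The choice of quota matters here: by Corollary 1(2), violations with $\ell\le3$ can be avoided under the Hare quota. In the rest of the paper we use the Hare quota.

### 4.2 Local Rules

When DAV lowers its cap, it may retire voters who did not support the latest winner. Local rules cannot do this, and they need many more seats.

**Theorem 3.** *If a local rule with $K$ seats provides 1-JR and 2-JR on all profiles with $n=5k$ voters, then $K>\frac{19}{18}k-9$.*

*Proof.* We may assume $k\ge162$, since otherwise the bound is below $k$. Start the list with pairwise disjoint sets of 10 voters. Each has weight 10 in its round, and no set in the list will be larger, so they form an opening.

Call a member of these sets *heavy* if her weight after the election of her set is at least $3/5$, and *light* otherwise. Let $h$ and $g$ be the numbers of heavy and light voters. Keep adding sets while $h+2g\le n-25$. On stopping,
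$$n-24\le h+2g\le n-5,$$
so at least $g+5$ voters are unused. Complete the list with:

- $\lfloor g/8\rfloor$ disjoint *C-sets*, each with 8 unused voters;
- $\lfloor 8\lfloor g/8\rfloor/5\rfloor$ disjoint *T-sets*, each with 5 light voters and 5 voters from C-sets;
- $\lfloor h/9\rfloor$ disjoint *D-sets*, each with 9 heavy voters;
- one set $E$ of 5 further unused voters.

The quota is 5, so JR requires $E$ to be elected. Each member of a T-set lies in exactly one other set. By the argument of Lemma 1, 2-JR requires every T-set to be elected.

After the opening and until a T-set is elected, each unelected C-set has weight 8, and each T-set has weight less than $3+5$. So all C-sets are elected before any T-set. An unelected D-set has weight at least $27/5$, so all D-sets are elected before $E$. Thus the whole list is elected, and
$$K\ge\frac{h+g}{10}+\frac{g-7}8+\frac{g-11}5+\frac{h-8}9+1\ge\frac{19}{90}(h+2g)-3>\frac{19}{18}k-9 .\qquad∎$$

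### 4.3 Retiring Rules

Among retiring rules, Corollary 1(3) is asymptotically optimal, including its leading constant.

**Theorem 4.** *For every $\varepsilon>0$ and all sufficiently large $k$, a retiring rule that provides EJR on all profiles with $n=k^2$ voters needs at least $(1-\varepsilon)\ln k$ additional seats.*

Let $k$ be large and $\lambda=\lceil\ln k\rceil$. Fix a retiring rule that provides EJR with $K\le k+\lambda$ seats; for larger $K$ there is nothing to prove. The quota is $k$. We first show that the rule cannot retire many voters early. Write $a^+=\max(a,0)$.

**Lemma 2.** *Let $1\le L\le k/\lambda^4$ and $t\le k/4$. Let the list $S_1,\dots,S_t$ be an opening of itself, with $p_j(S_j)\ge Lk$ for all $j\le t$. Let $u_i$ be the number of these sets that contain $i$, and suppose that*
$$\sum_i(L-u_i)^+\ge Lk(k-t-1).\tag{3}$$
*Then fewer than $4\lambda L$ voters with $u_i<L$ have weight 0 in round $t+1$.*

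*Proof.* Call a voter *needy* while she has fewer than $L$ representatives. Suppose that $R_t$ is a set of $4\lambda L$ needy voters with weight 0 in round $t+1$. Put $p_{K+1}=p_K$. For $s=t+1,\dots,K+1$, as long as at least $Lk$ voters are needy at the start of round $s$, proceed as follows.

- Let $R_s\supseteq R_{s-1}$ be a set of needy voters of weight 0, as large as possible subject to $|R_s|\le Lk$.
- Append a set $S_s$ of $Lk-|R_s|$ needy voters of weight 1, choosing those with the fewest representatives.
- Put $B_s=R_s\cup S_s$.

Members of $R_s$ keep weight 0 and belong to no later set $S_{s'}$, so they stay needy.

Suppose that the construction produces $B_{K+1}$. For $t<s\le K$, we have $p_s(S_s)=Lk-|R_s|$. No later set $S_{s'}$ has more members than this, and $p_s(B_{K+1})\le Lk-|R_s|$ because $R_s\subseteq B_{K+1}$. All appended sets have at most $Lk$ members. Hence $S_1,\dots,S_K$ is an opening of $S_1,\dots,S_K,B_{K+1}$, and the rule fails EJR by Lemma 1.

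So the construction stops after $T\le K-t$ rounds, with fewer than $Lk$ needy voters. In particular, $|R_s|<Lk$ throughout, so $R_s$ contains all needy voters of weight 0. Each round hands out at most $Lk$ representatives, and at the end the needy voters together lack fewer than $L^2k$. By (3), $T\ge k-t-1-L\ge L$.

Let $v_i$ be $u_i$ plus the number of sets $B_s$ that contain $i$. This is at least her final number of representatives. We claim that $v_i\ge L-1$ for all $i$.

Suppose that $v_i\le L-2$. As $T\ge L$, there is a last round $s$ with $i\notin B_s$. In that round $i$ was needy and had weight 1. Let $a$ be her number of representatives at that time, and let $b$ be the number of later rounds, so that $v_i=a+b$. The members of $S_s$ had at most $a$ representatives before round $s$, and they end with at most $a+1+b\le L-1$. So all $Lk$ members of $B_s$ are needy at the end, a contradiction.

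It follows that $\sum_i(L-v_i)^+<Lk$. Since $4\lambda L\le k$, inequality (3) gives $\sum_{i\notin R_t}(L-u_i)^+\ge Lk(k-t-2)$. Each $B_s$ has $L(k-4\lambda)$ members outside $R_t$. Hence
$$T\ge\frac{k(k-t-3)}{k-4\lambda}\ge k-t-3+2\lambda>K-t,$$
a contradiction. ∎

*Proof of Theorem 4.* Put
$$k'=k+4\lambda,\qquad L_0=\lfloor k/\lambda^4\rfloor,\qquad L_{j+1}=\lfloor(1-1/\lambda)L_j\rfloor,$$
and let $J$ be the first index with $L_J<\lambda^2$. For $j<J$ we have $L_{j+1}\ge(1-1/\lambda-1/\lambda^2)L_j$. Hence $L_J\ge1$ and $J\ge(1-o(1))\lambda\ln k$.

We build an opening in stages $j=0,\dots,J-1$. In stage $j$, write $L=L_j$ and $L'=L_{j+1}$, and let
$$x=\lceil L'k'/L\rceil+4\lambda\le k-k/\lambda+8\lambda+1\le k .$$
Take a set $V$ of $Lk'+x$ voters not used before, and disjoint subsets $Y_1,\dots,Y_L\subseteq V$ of size $x$. Append the $L$ sets $V\setminus Y_a$, each time choosing a heaviest remaining one under the current weights. Then append $Z=Y_1\cup\dots\cup Y_L$.

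The stage has $L+1$ sets and uses at most $(L+1-\gamma)k$ voters, where
$$\gamma=\frac1\lambda-\frac4{\lambda^3}-\frac{8\lambda+1}k=\frac{1-o(1)}\lambda .$$
All stages together have at most $2\lambda L_0\le k/4$ sets, so there are enough voters.

We show by induction that, in its own round, each set $V\setminus Y_a$ has weight at least $Lk$, and $Z$ has weight at least $L'k'$. These bounds make the sets an opening, because $|Z|\le Lk$ and all sets of later stages have size at most $L'k'\le Lk$.

Consider a round preceded by $t_0$ rounds of earlier stages and $t_1\le L$ rounds of the current stage, and put $t=t_0+t_1$. By induction, all earlier winning scores are at least $Lk$. Earlier stages used at most $t_0k$ voters, so
$$\sum_i(L-u_i)^+\ge L(k^2-t_0k)-t_1Lk'\ge Lk(k-t-1).$$
Thus Lemma 2 applies. All members of the set now being appended have fewer than $L$ representatives, so fewer than $4\lambda L$ of them have weight 0. The required bounds follow, since $|V\setminus Y_a|=Lk+4\lambda L$ and $|Z|\ge L'k'+4\lambda L$.

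Finally, append as many disjoint sets of $k$ unused voters as possible. This preserves the opening, and JR requires all of these sets to be elected. Therefore
$$K\ge\sum_{j<J}(L_j+1)+\Big\lfloor k-\sum_{j<J}(L_j+1-\gamma)\Big\rfloor>k-1+J\gamma\ge k+(1-o(1))\ln k .\qquad∎$$

## 5 Tie-Breaking in $\mathit{GAV}^T$

Aziz et al. (2017) conjectured that on every profile the choices left open by $\mathit{GAV}^T$ can be made so that the outcome provides EJR. These choices are which tied candidate to elect and which remaining supporters to retire. Theorem 3 does not settle the conjecture, because the choices may now depend on the whole profile. The following example refutes it.

**Example 1.** Let $n=k=9$. There are three candidates with supporter sets $\{1,2,3\}$, $\{4,5,6\}$ and $\{7,8,9\}$. In addition, every pair of voters is the supporter set of two candidates. Each round retires one voter.

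The first three rounds elect the three triples and retire one voter from each, say $x$, $y$ and $z$. While at least two voters remain, the highest score is 2, and it is attained only by pairs of remaining voters. So none of the winners of rounds 4 to 8 is approved by $x$, $y$ or $z$. The last winner is a pair that contains the last remaining voter, so at most one of $x,y,z$ approves it.

Two of these three voters therefore have one representative each. They form a 2-cohesive group, so every execution of $\mathit{GAV}^T$ violates EJR.

## 6 Related Work

The closest earlier results concern weights that are prescribed in advance. Besides the results of Aziz et al. (2017) described above, Sánchez-Fernández et al. (2017) show that RAV satisfies JR exactly for $k\le5$. Janson (2018) expresses representation thresholds of $\mathbf w$-RAV through linear programs, and Skowron (2021) studies the proportionality degree of RAV. Dong and Lederer (2023) study sequential Thiele rules whose weights also depend on the round. Camps, Mora and Saumell (2019) analyze the Eneström–Phragmén method, a local rule whose weights react to the winning scores. All of these are reweighting rules, so Theorem 2 applies to them. We are not aware of earlier bounds for the whole class, or of an earlier member of it that combines JR with a constant additive loss in EJR.

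EJR can be achieved efficiently by local search (Aziz et al., 2018), by the Method of Equal Shares (Peters and Skowron, 2020), and by the Greedy Justified Candidate Rule (Brill and Peters, 2023). Droop versions are treated by Casey and Elkind (2025). Local search revokes seats, and the other two rules consult the unelected candidates to set a price or a level. Theorem 2 shows that, for the Droop quota, some such departure from pure reweighting is necessary.

Our descending cap, and the charge of $1/L$ per representative, come from Brill and Peters. Retiring voters once they have $\ell$ representatives already appears in the $\ell$-GAV algorithm of Aziz et al. (2017). What Theorem 1 adds is the accounting for winners who fall short of the current level, in particular the exempted quota.

Halpern et al. (2023) and Connor (2026) also seek proportional committees with restricted access to the ballots. In their models information is gathered through queries or rejected proposals. In ours, every observation fills a seat.

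## 7 Conclusions

| Class of rules | Droop-EJR with $k\ge4$ seats | Additional seats for Hare EJR |
|---|---|---|
| Local | impossible | more than $k/18-9$ |
| Retiring | impossible; attainable up to one representative | $(1+o(1))\ln k$ |
| All reweighting rules | impossible; attainable up to one representative | at most $\ln k$ |

*Table 1. Worst-case guarantees for deterministic reweighting rules with a fixed tie-breaking order.*

Repeated approval counts can provide JR and come within one representative of EJR. For the Droop quota they cannot provide EJR exactly, however the weights are chosen.

The main question we leave open is whether some reweighting rule satisfies EJR for the Hare quota with exactly $k$ seats. By Theorems 3 and 4, for large $k$ such a rule can be neither local nor retiring. By Corollary 1(2), an impossibility proof would have to involve groups that deserve at least four representatives. It would also be useful to know the best average satisfaction that reweighting can guarantee to cohesive groups.

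## References

Aziz, H., Brill, M., Conitzer, V., Elkind, E., Freeman, R., Walsh, T. (2017). Justified representation in approval-based committee voting. *Social Choice and Welfare* 48. arXiv:1407.8269.

Aziz, H., Elkind, E., Huang, S., Lackner, M., Sánchez-Fernández, L., Skowron, P. (2018). On the complexity of extended and proportional justified representation. *AAAI*.

Brill, M., Peters, J. (2023). Robust and verifiable proportionality axioms for multiwinner voting. *EC*.

Camps, R., Mora, X., Saumell, L. (2019). The method of Eneström and Phragmén for parliamentary elections by means of approval voting. arXiv preprint.

Casey, M. M., Elkind, E. (2025). Justified representation: From Hare to Droop. arXiv:2508.00811.

Connor, F. (2026). Learning proportional committees from violation feedback. arXiv:2608.30111.

Dong, C., Lederer, P. (2023). Characterizations of sequential valuation rules. arXiv:2302.11890.

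Halpern, D., Kehne, G., Procaccia, A. D., Tucker-Foltz, J., Wüthrich, M. (2023). Representation with incomplete votes. *AAAI*. arXiv:2211.15608.

Janson, S. (2018). Thresholds quantifying proportionality criteria for election methods. arXiv:1810.06377.

Peters, D., Skowron, P. (2020). Proportionality and the limits of welfarism. *EC*. arXiv:1911.11747.

Sánchez-Fernández, L., Elkind, E., Lackner, M., Fernández, N., Fisteus, J. A., Basanta Val, P., Skowron, P. (2017). Proportional justified representation. *AAAI*. arXiv:1611.09928.

Skowron, P. (2021). Proportionality degree of multiwinner rules. *EC*. arXiv:1810.08799.
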